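# Near-Optimal Search for Separating Sets on Every Moralized Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint-based method that starts from the moralized graph $H$ must decide, for each edge $X-Y$, whether some set d-separates $X$ from $Y$. Fuccello, Yuan, Benos and Raghu proved that a search over subsets of the nodes forming triangles with $X$, or with $Y$, is enough. We determine the worst-case number of conditional independence tests needed for this task, up to polynomial terms, for every moralized graph and every edge. With $p$ variables and $t$ triangles on the edge, it lies between $\lambda$ and $t^2\lambda+p^3$. Here $\lambda\le 2^t-1$ counts certain undirected cliques in a pattern consistent with $H$. The upper bound is attained by one explicit algorithm and allows hidden confounders, while the lower bound holds without them. A simpler algorithm ends with a single list of candidate separating sets and is optimal up to an additive $p^3$ on every chordal $H$.

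## 1 Introduction

### 1.1 Background

Constraint-based methods such as PC [16] learn a causal directed acyclic graph (DAG) by searching for separating sets. The moralized graph is a useful starting point. It takes one test per pair of variables to compute, and it contains every true edge. The expensive step is to identify its extra edges.

Several results restrict this search. Verma and Pearl [18] confine it to cliques at either endpoint, and Margaritis and Thrun [10] to the smaller Markov blanket. Xie et al. [20] use the cliques of a triangulation. Pellet and Elisseeff [13] enumerate sets of common neighbors together with their possible descendants, which remains exponential in the blanket size. The Connected Neighbors theorem of Fuccello et al. [7] enumerates subsets of the nodes that lie in a triangle with an endpoint.

Other bounds depend on the whole unknown graph. MARVEL [11] needs $O(p^2+pd^22^d)$ tests for maximum in-degree $d$, and L-MARVEL [1] extends it to hidden variables. GAS [6] needs $p^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the pattern. The lower bound $2^{\Omega(s)}$ is proved in [6, 21]. None of these results says how many tests a given moralized graph leaves necessary.

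This paper answers that question up to polynomial terms. We first strengthen the Connected Neighbors theorem, so that only cliques containing the edge itself are enumerated (Theorem 2.2.1). We then give an algorithm whose worst case is close to the best possible on every moralized graph (Theorem 3.2.1). For learning the entire pattern, the cost is $2^{\sigma}$ up to a polynomial factor, where $\sigma$ is the largest value of $s$ consistent with the moralized graph (Corollary 3.2.2).

### 1.2 Preliminaries

Let $G$ be the causal DAG and $O$ its set of $p$ observed nodes. Any other nodes are hidden, and there is no selection bias. A **test** asks an oracle whether $a\perp b\mid S$, that is, whether $S\subseteq O\setminus\{a,b\}$ d-separates the observed nodes $a$ and $b$. We write $An(W)$ for $W$ together with its ancestors in $G$, and $J[W]$ for an induced subgraph. Cliques need not be maximal.

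**Definition 1.2.1** Two observed nodes are **separable** if some set of observed nodes d-separates them. Without hidden nodes, this means that they are nonadjacent in $G$.

**Definition 1.2.2** For $W\subseteq O$, the graph $H_W$ on $W$ has the edge $a-b$ when $a\not\perp b\mid W\setminus\{a,b\}$. The **moralized graph** is $H=H_O$. Without hidden nodes this is the usual notion: each node and its parents are made into a clique.

**Definition 1.2.3** The **link** of an edge $X-Y$ of $H$ is the subgraph $F$ of $H$ induced on the common neighbors of $X$ and $Y$. It has $t$ nodes.

**Definition 1.2.4** A set $W'\subseteq W$ is **ancestral in** $W$ if $W\cap An(W')=W'$. A node $z\in W$ is a **sink of** $W$ if $z\notin An(W\setminus\{z\})$.

**Definition 1.2.5** A node is **simplicial** if its neighbors form a clique. An ordering of the nodes is **perfect** if the earlier neighbors of each node form a clique. A graph is **chordal** if it has a perfect ordering. We write $\kappa(F)$ for the largest number of nonempty cliques in a chordal subgraph of $F$.

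**Definition 1.2.6** The **pattern** of a DAG $D$ keeps the direction of an edge if all Markov equivalent DAGs agree on it, and leaves it undirected otherwise. Suppose $D$ contains $X\to Y$. Its **sibling graph** $F_D$ is the skeleton of $D$ restricted to the nodes $z\ne X$ such that

1. $z$ is adjacent to $X$ in $D$, and
2. $z-Y$ is an undirected edge of the pattern.

If $D$ contains $Y\to X$, exchange the two roles.

**Definition 1.2.7** The number $\lambda=\lambda(H;X,Y)$ is the largest number of nonempty cliques of $F_D$, over all DAGs $D$ on $O$ that have moralized graph $H$ and in which $X$ and $Y$ are adjacent. It is $0$ if there is no such DAG.

**Standard facts** The proofs use the following published results.

* **(F1)** [8] Let $M_W$ be the usual moralized graph of $G[An(W)]$, hidden nodes included. Then $a\perp b\mid S$ if and only if every $a$–$b$ path in $M_{S\cup\{a,b\}}$ meets $S$. Hence *$a-b$ is an edge of $H_W$ if and only if $M_W$ has an $a$–$b$ path whose interior avoids $W$.* Note that $M_{W'}\subseteq M_W$ whenever $W'\subseteq An(W)$.
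* **(F2)** [12] By contraction and weak union, $a\perp b\mid S$ and $a\perp z\mid S\cup\{b\}$ imply $a\perp b\mid S\cup\{z\}$.
* **(F3)** [5] Any clique of a chordal graph, in any order, is the beginning of a perfect ordering.
* **(F4)** [3, 18] Two DAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders. If $Pa(v)=Pa(u)\cup\{u\}$, reversing $u\to v$ gives an equivalent DAG.
* **(F5)** [2] Each connected component of the undirected edges of a pattern, called a *chain component*, induces an undirected chordal graph. Its nodes all have the same parents in the pattern. Orienting each chain component along any perfect ordering gives a DAG in the equivalence class.

By (F5), $F_D$ is a chordal subgraph of the link. Therefore $\lambda\le\kappa(F)\le 2^t-1$.

**Connected Neighbors** Let $Tri(X)$ be the set of nodes that share a triangle of $H$ with $X$. Assuming no hidden nodes, the main theorem of [7] separates a separable pair by a set $T\cup CN(X,Y)$ with $T\subseteq Tri(X)$, or by the same kind of set at $Y$. The fixed part $CN(X,Y)$ is found by preliminary tests. The number of candidates is exponential in $|Tri(X)|$ and $|Tri(Y)|$. Both are at least $t$, and both can be arbitrarily large when $t=1$.

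## 2 Methods

### 2.1 Algorithms

We give two algorithms, *Core Neighbors* and *Anchored Cliques*. They share a polynomial reduction and differ only in their search step.

**Reduction** We maintain a set $R$ that contains $X$ and $Y$ and is ancestral in $O$. From $J=H_R$, delete simplicial nodes other than $X$ and $Y$ one at a time, in any order, until none is left. The remaining set $B$ is the **core**. If an edge of $J[B]$ is missing from $H_B$, the procedure Prune uses that independence to shrink $R$.

**Core Neighbors** Let $P$ be the set of common neighbors of $X$ and $Y$ in $J[B]$. This algorithm always conditions on $P$, and enumerates the cliques of common neighbors outside the core.

**Anchored Cliques** This algorithm enumerates only those cliques whose nodes are also adjacent to all of $P$. In exchange, it tests the edges from $X$ and $Y$ to $P$ as well as the edge $X-Y$. Any independence it finds is passed to Prune.

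**Algorithm 1: Core Neighbors and Anchored Cliques**

```
Input : observed nodes O, a pair X, Y
Output: a separating set, or "inseparable"

R = O
repeat                                          # one pass
    compute J = H_R
    if X, Y are nonadjacent in J: return R \ {X,Y}
    B = core of J
    if some edge a-b of J[B] has a ⊥ b | B \ {a,b}:
        Prune(B, a, b); start the next pass
    P = common neighbors of X and Y in J[B];  K = P ∪ {X,Y}

    search step of Core Neighbors:
        for each nonempty T ⊆ R \ B with T ∪ {X,Y} a clique of J:
            if X ⊥ Y | T ∪ P: return T ∪ P
        return "inseparable"

    search step of Anchored Cliques:
        for each nonempty T ⊆ R \ B with T ∪ K a clique of J:
            for each pair {a,b} ⊆ K that contains X or Y:
                if a ⊥ b | (T ∪ K) \ {a,b}:
                    Prune(T ∪ K, a, b); start the next pass
        return "inseparable"

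Prune(W, a, b):
    while W ≠ R:
        remove from R every v in R \ W that makes a and b
            dependent given (W ∪ {v}) \ {a,b}
        if W ≠ R: add one node of R \ W to W
```

Several ingredients come from earlier work. Squires et al. [17] studied the graphs $H_W$. They showed that sinks are simplicial and that a node whose removal deletes an edge is a sink. Deleting simplicial nodes outside a target set comes from the theory of collapsibility [9]. Prune rests on a known rule: a node that creates a dependence is not an ancestor of the nodes in the test [4], and such nodes are closed under descendants [6, 15]. SNAP [14] also discards non-ancestors of the targets. Conditioning on parents plus an undirected clique is used in [3, 21], where a candidate pattern is given. Our contribution is to show that the restricted searches above are complete and that the second is nearly unavoidable.

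### 2.2 Proof of Correctness

We begin with three properties of the graphs $H_W$.

**Lemma 2.2.1** Let $W\subseteq O$.

1. If $W'$ is ancestral in $W$, then $H_{W'}\subseteq H_W$.
2. A sink of $W$ is simplicial in $H_W$.
3. For $z\in W$, each edge of $H_W$ is an edge of $H_{W\setminus\{z\}}$ or has both ends in $\{z\}\cup Adj(z,H_W)$.

*Proof.* (1) A path in $M_{W'}$ whose interior avoids $W'$ lies in $M_W$. Its interior lies in $An(W')\setminus W'$, so it avoids $W$. Apply (F1).

(2) A sink $z$ has no children in $An(W)$. Its neighbors in $M_W$ are therefore its parents, which are pairwise adjacent. Given two neighbors $a,b$ of $z$ in $H_W$, take the paths from $z$ supplied by (F1). Their second nodes are equal or adjacent. Dropping $z$ and joining the paths gives an $a$–$b$ walk whose interior avoids $W$.

(3) Let $a-b$ be an edge of $H_W$ with $a,b\ne z$, and put $S=W\setminus\{a,b,z\}$. If it is not an edge of $H_{W\setminus\{z\}}$, then $a\perp b\mid S$. Since $a\not\perp b\mid S\cup\{z\}$, (F2) gives $a\not\perp z\mid S\cup\{b\}$. So $a$ is adjacent to $z$, and by symmetry so is $b$. □

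**Theorem 2.2.1** Both algorithms are correct, with or without hidden nodes, and each performs fewer than $p^3$ tests outside its search steps. When a search step is reached, the common neighbors of $X$ and $Y$ in $J$ that lie outside $B$ induce in $J$ a chordal subgraph $F'$ of the link. If $X$ and $Y$ are separable, then
$$X\perp Y\mid T\cup P\quad\text{for some nonempty clique } T \text{ of } F'.$$

The proof has three parts. We show that pruning keeps $R$ ancestral, that the core consists of ancestors of $X$ and $Y$, and that a separable pair leaves a detectable independence on a clique.

**Lemma 2.2.2** Let $R$ be ancestral in $O$, and let $a,b\in W\subseteq R$. Suppose $a-b$ is an edge of $H_R$ but not of $H_W$. Then Prune uses at most $\binom{|R|}{2}$ tests. It replaces $R$ by a proper subset $R'\supseteq W$ that is ancestral in $O$, and $a-b$ is not an edge of $H_{R'}$.

*Proof.* A node is added to $W$ only after passing its test, so $a-b$ never becomes an edge of $H_W$. Each iteration reduces $|R\setminus W|$, which gives the bound on the tests. At the end $W=R'$, so $a-b$ is not an edge of $H_{R'}$. In particular $R'\ne R$.

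It remains to show that each iteration removes a set closed under descendants in $R$. If $v$ is removed, then $M_{W\cup\{v\}}$ has an $a$–$b$ path $\pi$ whose interior avoids $W$. No such path exists in $M_W$, so $v\notin An(W)$.

Let $u\in R$ be a proper descendant of $v$. Then $u\notin An(W\cup\{v\})$, so $u$ is neither in $W$ nor on $\pi$. Since $\pi$ lies in $M_{W\cup\{u\}}$, (F1) shows that $u$ is removed as well. □

Every call to Prune meets these hypotheses and has $X,Y\in W$. Thus $R$ always contains $X$ and $Y$ and is ancestral in $O$. By Lemma 2.2.1(1), $J\subseteq H$, and $J$ only shrinks from pass to pass.

Now fix a pass that reaches the search step. Let $R=R_0\supset R_1\supset\dots\supset R_m=B$ be the sets obtained while computing the core. Both algorithms are symmetric in $X$ and $Y$, so by acyclicity we may assume $Y\notin An(X)$. Then $Y$ is a sink of every subset of $An(\{X,Y\})$ that contains it.

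**Lemma 2.2.3**

1. For each component $C$ of $J-R_i$, the neighbors of $C$ in $R_i$ form a clique.
2. $H_{R_i}\subseteq J[R_i]$ for all $i$, and $H_B=J[B]$.
3. $B\subseteq An(\{X,Y\})$.
4. $K$ is a clique of $J$, and it consists of $Y$ and all neighbors of $Y$ in $J[B]$.

*Proof.* (1) Suppose two of these neighbors are nonadjacent, and take a shortest path between them with interior in $C$. The first interior node to be deleted had two nonadjacent neighbors at that time. It was therefore not simplicial, a contradiction.

(2) An edge of $H_{R_i}$ gives a path in $M_{R_i}\subseteq M_R$ whose interior avoids $R_i$. The nodes of $R$ on this path form a path in $J$. That path is a single edge or has its interior in one component of $J-R_i$. By (1), its ends are adjacent in $J$. Finally, $J[B]\subseteq H_B$ is the condition checked before the search step.

(3) Otherwise, let $z$ be the last node of $B\setminus An(\{X,Y\})$ in a topological order of $G$. Its descendants also lie outside $An(\{X,Y\})$, so $z$ is a sink of $B$. By Lemma 2.2.1(2), it is simplicial in $H_B=J[B]$. This contradicts the definition of the core.

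(4) By (3), $Y$ is a sink of $B$ and hence simplicial in $J[B]$. Since $X$ is one of its neighbors, all the others lie in $P$. □

**Lemma 2.2.4** Suppose $X$ and $Y$ are separable, and let $X\in Q\subseteq K\setminus\{Y\}$. Then there are a nonempty $T\subseteq R\setminus B$ and a node $q\in Q$ such that $T\cup Q\cup\{Y\}$ is a clique of $J$ and
$$Y\perp q\mid (T\cup K)\setminus\{Y,q\}.$$

*Proof.* Put $M=M_{\{X,Y\}}$ and $A_i=R_i\cap An(\{X,Y\})$. Then $M_{A_i}=M$ for every $i$. Since $A_i$ is ancestral in $R_i$, Lemmas 2.2.1(1) and 2.2.3(2) give $H_{A_i}\subseteq J[R_i]$.

Because $R$ is ancestral, $A_0$ contains every observed node of $M$. By separability and (F1), every $X$–$Y$ path in $M$ has an observed interior node. So $Y$ is not adjacent to $X$ in $H_{A_0}$. On the other hand, $A_m=B$, and $Y$ is adjacent to all of $Q$ in $H_B$.

Hence there is an index $i$ such that $Y$ is adjacent to all of $Q$ in $H_{A_{i+1}}$, but is not adjacent to some $q\in Q$ in $H_{A_i}$. Necessarily $A_i=A_{i+1}\cup\{v\}$, where $v$ is the node deleted from $R_i$. Let $N=Adj(Y,H_{A_i})$.

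For each $q'\in Q\setminus N$, (F1) gives a $Y$–$q'$ path in $M$ whose only interior node in $A_i$ is $v$. Thus $v$ is adjacent to both $Y$ and $q'$ in $H_{A_i}$. Taking $q'=q$ shows that $v\in N$. Also, $N$ is a clique of $H_{A_i}$, because $Y$ is a sink of $A_i$.

Every node of $N\cup Q\cup\{Y\}$ is therefore equal or adjacent to $v$ in $J[R_i]$. Since $v$ is simplicial in $J[R_i]$, this set is a clique of $J$. Put $T=N\setminus B$, which contains $v$.

Let $W=T\cup K$. By Lemma 2.2.3(4), $N\cap B\subseteq K$, so $N\subseteq W$. Also $\{X,Y\}\subseteq W\subseteq A_i$, so $M_W=M$. On any $Y$–$q$ path in $M$, the first node of $A_i$ after $Y$ belongs to $N$. That node is not $q$, so it is an interior node lying in $W$. The independence follows from (F1). □

*Proof of Theorem 2.2.1.* Every pass except the last shrinks $R$. A pass with $|R|=r$ uses at most $3\binom r2$ tests outside its search step. The total is at most $3\binom{p+1}{3}<p^3$.

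The graph $F'$ is a subgraph of the link because $J\subseteq H$. It is chordal because the reverse of the deletion order is perfect on it.

Every returned set has been tested and separates $X$ from $Y$. Suppose the pair is separable. Lemma 2.2.4 with $Q=\{X\}$ gives the displayed statement of the theorem, so Core Neighbors returns a set. With $Q=K\setminus\{Y\}$, it shows that every search step of Anchored Cliques finds an independence. So neither algorithm returns "inseparable". □

### 2.3 Hard Instances

For the lower bound, we delete one edge after reordering an undirected clique. This device is due to Zhang et al. [21]; see also [6, 11]. Here the deleted edge is fixed in advance and the moralized graph must stay the same.

Let $D$ be a DAG on $O$ with moralized graph $H$ that contains $X\to Y$. Let $\Gamma$ be the chain component of $Y$, and $\Pi$ its set of parents in the pattern. Either $X\in\Gamma$ or $X\in\Pi$.

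Call a clique $T$ of $F_D$, possibly empty, **proper** if it omits a node of $F_D$. There are at least as many proper cliques as nonempty cliques.

For a proper $T$, use (F3) to choose a perfect ordering of $\Gamma$ that begins with $X$ (if $X\in\Gamma$), then $T$, then $Y$. By (F5), this gives a DAG $D_T$ equivalent to $D$, with $Pa(Y,D_T)=\Pi\cup\{X\}\cup T$. Let $G_T$ be $D_T$ without the edge $X\to Y$.

**Lemma 2.3.1** Each $G_T$ has moralized graph $H$. If a test $a\perp b\mid S$ has different answers in $D$ and $G_T$, then $T$ is exactly the set of nodes of $F_D$ that lie in $S$.

*Proof.* Put $W=S\cup\{a,b\}$, and compare the graphs $M_W$ formed from $D_T$ and from $G_T$. As long as the two ancestor sets agree, deleting $X\to Y$ can remove only edges from $X$ to $\Pi\cup\{Y\}$. The edges from $X$ to $T$ are present in $G_T$ itself.

**Case 1: $W$ contains a node $z$ of $F_D$ outside $T$.** In both DAGs, the parents of $z$ include $\Pi\cup\{X,Y\}$. The ancestor sets agree and no edge is lost, so the answers agree. Taking $W=O$ proves the first claim.

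**Case 2: some $u\in T$ is not in $S$.** In both DAGs, $u$ is a parent of $Y$ and a child of every node of $\Pi\cup\{X\}$. The path $X\to u\to Y$ makes the ancestor sets agree. If $Y\notin An(W)$, the two graphs $M_W$ coincide. Otherwise they both contain $u$ and differ at most in the edge $X-Y$. A path using that edge can be rerouted through $u$, so the answers agree.

If neither case applies, the nodes of $F_D$ in $S$ are exactly those of $T$. □

## 3 Results

### 3.1 Efficiency

The main step is to show that each search of Anchored Cliques runs over cliques of a sibling graph. The DAG that has this sibling graph is used only in the analysis.

**Lemma 3.1.1** A search step of Anchored Cliques considers at most $\lambda$ sets $T$.

*Proof.* Keep the notation of Section 2.2, with $Y\notin An(X)$. Order $O$ in three blocks:

1. $B$, with ancestors before descendants and $Y$ last;
2. $R\setminus B$, in reverse order of deletion;
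3. $O\setminus R$, with ancestors before descendants.

Let $W_z$ consist of $z$ and the nodes before it. Define a DAG $D$ on $O$ as follows. For $z\in R\setminus B$, the parents of $z$ are its neighbors in $J[W_z]$. For any other $z$, they are its neighbors in $H_{W_z}$. By Lemma 2.2.3, $Pa(Y,D)=K\setminus\{Y\}$, so $D$ contains $X\to Y$. Every edge of $J$ with an end outside $B$ is an edge of $D$.

*The moralized graph of $D$ is $H$.* We first check that each set $\{z\}\cup Pa(z,D)$ is a clique of $H$. For $z\in R\setminus B$, this holds because $z$ was simplicial when deleted. Any other $z$ is a sink of $W_z$, and $W_z$ is ancestral in $B$ or in $O$. Then Lemma 2.2.1(1, 2) applies, together with $H_B=J[B]\subseteq H$.

Conversely, remove the nodes of $O\setminus R$ from last to first. By Lemma 2.2.1(3), each edge of $H$ lies inside a set $\{z\}\cup Pa(z,D)$ or is an edge of $J$. An edge of $J$ is an edge of $D$ or of $J[B]=H_B$. Removing the nodes of $B$ in the same way accounts for all edges of $H_B$.

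*Each $T$ is a clique of $F_D$.* Let $v\in R\setminus B$ be adjacent in $J$ to all of $K$. We show that $v-Y$ is undirected in the pattern of $D$.

Let $C$ be the component of $J-B$ containing $v$. The neighbors of $C$ in $B$ form a clique that contains $K$. By Lemma 2.2.3(4), this clique equals $K$. The graph $J[K\cup C]$ is chordal, since $K$ followed by $C$ in reverse order of deletion is a perfect ordering. By (F3), it also has a perfect ordering that begins with $K$ and then $v$.

Reorient the edges inside $C$ along this new ordering, and call the result $D'$. All other edges at $C$ come from $B$ or go to $O\setminus R$, so $D'$ is acyclic.

Only nodes of $C$ have changed parents. In both DAGs, the parents of such a node form a clique of $J$. Two of these parents can thus be nonadjacent in the skeleton only if both lie in $B$, and the parents in $B$ are unchanged. By (F4), $D'$ is equivalent to $D$.

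Now $Pa(v,D')=K=Pa(Y,D')\cup\{Y\}$, so $Y\to v$ can be reversed by (F4). Since $v$ is also adjacent to $X$ in $D$, it is a node of $F_D$. Each set $T$ in the search consists of such nodes and is a clique of the skeleton of $D$. It is therefore a nonempty clique of $F_D$. □

**Theorem 3.1.1** Core Neighbors performs at most $\kappa(F)+p^3$ tests. Anchored Cliques performs at most $t^2\lambda+p^3$ tests. Both take time polynomial in $p$ per test.

*Proof.* The first bound follows from Theorem 2.2.1.

For the second, consider a search that finds an independence. By Lemma 2.2.2, the tested edge leaves $J$ permanently. If that edge is $X-Y$, the next pass returns at once. Otherwise $X$ and $Y$ lose a common neighbor.

Number the searches $j=0,1,\dots$. Search $j$ starts with at most $t-j$ common neighbors. If it performs any test, one of them lies outside $B$, so $|P|\le t-j-1$. Each set $T$ costs at most $2|P|+1$ tests. By Lemma 3.1.1, all searches together cost at most
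$$\lambda\sum_{j=0}^{t-1}\bigl(2(t-j)-1\bigr)=t^2\lambda .$$

In both algorithms, the sets $T$ are the nonempty cliques of an induced subgraph of $F'$. They can be listed without repetition by taking each node with each subset of its earlier neighbors in a perfect ordering. □

Neither algorithm computes $\lambda$ or searches over DAGs consistent with $H$. This matters because deciding whether an undirected graph has any such DAG is NP-complete [19].

### 3.2 Optimality

**Theorem 3.2.1** Let $H$ be any moralized graph and $X-Y$ any of its edges. Let $Opt(H;X,Y)$ be the least worst-case number of tests with which an algorithm that knows $H$ can decide whether $X$ and $Y$ are separable. Then
$$\lambda\;\le\;Opt(H;X,Y)\;\le\;t^2\lambda+p^3 .$$
Both bounds hold whether or not hidden nodes are allowed. A randomized algorithm with error probability at most $\varepsilon$ needs at least $(1-2\varepsilon)\lambda$ tests in expectation on some input.

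*Proof.* The upper bound is Theorem 3.1.1. For the lower bound, assume $\lambda>0$ and take $D$ attaining it. Section 2.3 gives at least $\lambda$ DAGs $G_T$ with moralized graph $H$. The pair is separable in each $G_T$ and inseparable in $D$.

With the same random choices, an algorithm behaves identically on $D$ and $G_T$ until it asks a test on which they differ. When run on $D$, it must therefore ask such a test with probability at least $1-2\varepsilon$. By Lemma 2.3.1, each test serves at most one $T$. Summing over $T$ proves the claim, and $\varepsilon=0$ gives the deterministic bound. □

For the simpler algorithm, the factor $t^2$ disappears in two settings.

**Corollary 3.2.1** Core Neighbors performs at most $Opt(H;X,Y)+p^3$ tests on every edge of every chordal $H$. Also, every graph $F$ is the link of an edge of some moralized graph with $Opt(H;X,Y)\ge\kappa(F)$. Thus the term $\kappa(F)$ is the best possible bound in terms of the link, up to an additive polynomial.

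*Proof.* If $H$ is chordal, orient it along a perfect ordering to get $D$. All such orientations are equivalent by (F4). By (F3), the pattern is entirely undirected. Hence $F_D=F$ and $\lambda=\kappa(F)$.

For general $F$, take a spanning chordal subgraph $F^*$ attaining $\kappa(F)$. Join $X$ and $Y$ to each other and to all its nodes, and orient the resulting chordal graph along a perfect ordering. For each edge $u-v$ of $F$ outside $F^*$, add a new node with parents $u$ and $v$. The moralized graph of this DAG $D$ has link $F$. Changing the perfect ordering again gives an equivalent DAG, so $F_D=F^*$ and $\lambda=\kappa(F)$. Now apply Theorems 3.1.1 and 3.2.1. □

**Corollary 3.2.2** Assume there are no hidden nodes. Let $\sigma$ be the largest size of an undirected clique in the pattern of any DAG with moralized graph $H$. Given $H$, learning the pattern requires at least $2^{\sigma-2}-1$ tests in the worst case, and $p^5\,2^{\sigma}$ tests suffice.

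*Proof.* For $\sigma\ge2$, an edge inside a largest undirected clique has $\lambda\ge2^{\sigma-2}-1$.

For the upper bound, every sibling graph is chordal and has cliques of size at most $\sigma-1$. Counting cliques by their last node in a perfect ordering gives $\lambda\le t\,2^{\sigma-2}$. Anchored Cliques thus resolves each edge with at most $p^32^\sigma$ tests. A pair nonadjacent in $H$ is separated by all remaining nodes. The skeleton and the separating sets determine the pattern through the orientation rules of PC [16]. □

Two examples show where the savings come from.

**Many triangles at the endpoints** For $I\subseteq\{1,\dots,k\}$, form a DAG with $X\to Z\leftarrow Y$ and $u_i\to v_i$ for all $i$. For $i\in I$, add $u_i\to X$ and $v_i\to Y$. For $i\notin I$, add $Z\to u_i$. Finally, add one node with parents $X,Z,u_1,\dots,u_k$, and one with parents $Y,v_1,\dots,v_k$.

These $2^k$ DAGs have the same moralized graph, with $t=1$. A set separating $X$ from $Y$ must meet $\{u_i,v_i\}$ when $i\in I$. It must avoid $\{u_i,v_i\}$ when $i\notin I$, since these nodes then descend from $Z$.

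So any complete list of candidates computed from $H$ alone has at least $2^k$ members. This includes the list of [7], whose connected neighbor sets are empty here. After its reduction, Core Neighbors has at most one candidate.

**Many triangles on the edge** Let $H$ have a clique $\{X,Y,Z,c_1,\dots,c_{t-1}\}$. For each $i$, add a four-cycle $a_i-b_i-b_i'-a_i'-a_i$, and join $c_i$ to $a_i$ and $b_i$. This is the moralized graph of a DAG in which $Z$ is a child of the rest of the clique, with $a_i'\to a_i\to c_i$ and $a_i'\to b_i'\to b_i\to c_i$. The edge $X\to Y$ may be present or absent. The bounds of [7, 10, 11, 13] are all exponential in $t$.

Now consider any DAG with this moralized graph. The three cycle edges that lie in no triangle are true edges. The topologically last node of the cycle cannot be $a_i'$ or $b_i'$, since it would have two parents nonadjacent in $H$. By symmetry, let it be $a_i$.

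Then $a_i'\to a_i$, so $b_i$ is neither a parent nor a child of $a_i$. This forces the unshielded collider $a_i\to c_i\leftarrow b_i$. By (F5), $c_i$ cannot share a chain component with $X$ or $Y$. Hence $\lambda\le1$, and Anchored Cliques uses $O(t^3)$ tests.

## 4 Discussion

Up to polynomial terms, the worst-case cost of resolving an edge of a moralized graph is the number $\lambda$. Large blankets, many triangles and high in-degree add to the exponential cost only when they permit undirected cliques at that edge. Hidden confounders add at most polynomial overhead.

The optimality is for the worst case over DAGs with a given moralized graph. On a particular DAG, MARVEL or GAS may finish sooner, because its in-degree or undirected clique size can be far below $\sigma$. Alternating tests with either method keeps both guarantees at a factor of two.

The results assume a correct oracle and no selection bias. The search steps involve only $X$, $Y$ and their common neighbors, but the reduction can use large conditioning sets. We make no claim about finite-sample accuracy and report no experiments. We also leave open whether the factor $t^2$ in Theorem 3.2.1 can be removed for nonchordal graphs.

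## Broader Impact

This work is theoretical. It may reduce the computation needed to check whether a suspected relationship is direct. In applications, test errors or violations of faithfulness can cause Prune to discard a needed variable. With hidden confounders, an inseparable pair need not be cause and effect.
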